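# Unique solvability on order intervals and the rigidity of the P-property over symmetric cones

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A matrix is a **P**-matrix exactly when all of its box-constrained variational inequalities are uniquely solvable. We determine what becomes of this theorem when boxes are replaced by the order intervals of a symmetric cone. For a continuously differentiable transformation, unique solvability on all order intervals with a common Lipschitz modulus is equivalent to a variant of the **uniform nonsingularity** of Chua, Lin and Yi, to the same condition on the Jacobians, and to an explicit sign condition. Our main result is a rigidity theorem: if the cone is irreducible, then uniqueness on all order intervals forces the symmetric part of every Jacobian to have at most one negative eigenvalue. This bound is attained in every rank greater than one. We also identify the largest open class of nonsingular linear transformations that is closed under scaling and regularization. If closure under inversion is required as well, the largest class is the **Cartesian P** class.

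## 1. INTRODUCTION

Let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathfrak J$, and write $x\le y$ (respectively, $x<y$) when $y-x\in K$ (respectively, $y-x\in\operatorname{int}(K)$). Given a transformation $f$, a closed convex set $C\subseteq\mathfrak J$ and a vector $q\in\mathfrak J$, the variational inequality $\mathrm{VI}_C(f,q)$ asks for an $x\in C$ with

$$(1)\qquad \langle f(x)+q,\,y-x\rangle\ge0\quad\forall y\in C.$$

Equivalently, $-f(x)-q$ lies in the normal cone $N_C(x)$. For $C=K$ this is the complementarity problem $\mathrm{NCP}_K(f,q)$. A linear $f$ for which this problem is uniquely solvable for every $q$ is said to have the **GUS**-property. We are mainly concerned with two-sided constraints, that is, with the *order intervals*

$$[a,b]:=\{x: a\le x\le b\},\qquad a\le b.$$

These are compact convex sets, and we allow them to have empty interior.

For $K=\mathbb R^n_+$, one class of matrices governs the subject. The **P**-matrices characterize unique solvability on the orthant and on boxes. They are preserved by diagonal scaling, by adding the identity and by inversion [4, 5]. By the Gale–Nikaido theorem [8], a map whose Jacobians are **P**-matrices on a box is injective there. These matrices can be very far from monotone: the symmetric part of an $n\times n$ **P**-matrix may have $n-1$ negative eigenvalues.

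Several substitutes have been proposed for general symmetric cones. Gowda and Song [9] and Gowda, Sznajder and Tao [11] introduced a family of **P**-type properties, whose behavior under cone automorphisms was studied in [10]. Yang and Yuan [17] characterized the **GUS**-property on a second-order cone. Local stability was analyzed by Pang, Sun and Sun [16], and Ma and Sun [13] recently showed that the Aubin property and strong regularity coincide on $C^2$-cone reducible sets. The **Cartesian P**-property of Chen and Qi [1] supports numerical methods, but it is just strict monotonicity when $K$ is irreducible. To get past this limitation, Chua and Yi [3] and Chua, Lin and Yi [2] developed **uniform nonsingularity**. It is shown in [2] that this property implies unique solvability, and the converse is left open. Behind these proposals lies one question: how much nonmonotonicity can the **P**-matrix theory accommodate on a nonpolyhedral cone?

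In this paper we answer that question for the parts of the theory that concern two-sided constraints and closure properties.

- Theorem 4.2 characterizes the continuously differentiable transformations that are uniquely solvable on all order intervals with a given Lipschitz modulus. The condition is uniform nonsingularity with respect to sums of two quadratic representations. It can be checked on the Jacobians, and it has an explicit sign form.
- Theorem 5.1 is our main result. If $K$ is irreducible and solutions are unique on all order intervals, then the symmetric part of each Jacobian has at most one negative eigenvalue. No stability assumption is needed, and the bound does not depend on the rank. Consequently, Lipschitz stable linear problems of this kind reduce by bisection to strongly monotone ones (Corollary 5.1).
- Theorem 5.2 determines the largest open class of nonsingular linear transformations closed under scaling and regularization. It also shows that no such class closed under inversion goes beyond the **Cartesian P**-property.

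Along the way we replace the hypothesis of the uniqueness theorem of [2] by a pointwise condition on the Jacobian (Corollary 4.1). We also show that the converse asked about in [2] fails on every nonpolyhedral symmetric cone (Example 5.1).

Section 2 collects the facts on Jordan algebras that we need. Section 3 introduces the new property and computes its sign form. Section 4 relates it to nonlinear problems, Section 5 contains the rigidity theorems, and Section 6 concludes.

## 2. EUCLIDEAN JORDAN ALGEBRAS

Our reference is [6, Chapters II–IV]. Throughout, $e$ is the unit of $\mathfrak J$, $r$ is its rank, and $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We write $\mathfrak J=\mathfrak J_1\oplus\cdots\oplus\mathfrak J_\kappa$ for the decomposition into simple ideals, with cones $K_\nu$ and components $x_\nu$. The cone $K$ is irreducible when $\mathfrak J$ is simple.

The eigenvalues of $x$ are $\lambda_1(x)\ge\cdots\ge\lambda_r(x)$, and $x=x_+-x_-$ is its spectral splitting into two elements of $K$. The rank $\operatorname{rk}x$ counts the nonzero eigenvalues. The *support* of $x$ is the sum of the corresponding primitive idempotents. We regard $0$ as an idempotent. For an idempotent $d$, the Peirce spaces are $\mathfrak J(d,1)$, $\mathfrak J(d,\frac12)$ and $\mathfrak J(d,0)$. The Peirce spaces of a Jordan frame are $\mathfrak J_{ij}$, and $P_x$ is the quadratic representation of $x$.

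**Proposition 2.1.** *The following statements hold.*

(a) *For $w>0$, $P_w$ is a self-adjoint positive definite automorphism of $K$, with $P_w^{-1}=P_{w^{-1}}$ and $P_w=(P_{w^{1/2}})^2$. Moreover $P_{P_wx}=P_wP_xP_w$, and $(P_wx)^{-1}=P_w^{-1}x^{-1}$ for invertible $x$.*

(b) *For $w>0$, $P_w$ preserves the numbers of positive and of negative eigenvalues.*

(c) *If $w=\sum w_ic_i$ in a Jordan frame, then $P_w$ acts on $\mathfrak J_{ij}$ as multiplication by $w_iw_j$. In particular, $P_d$ is the orthogonal projector onto $\mathfrak J(d,1)$ for an idempotent $d$.*

(d) *If $x\in K$ has support $d$, then the face of $K$ generated by $x$ is $K\cap\mathfrak J(d,1)=\{y\in K:\langle y,e-d\rangle=0\}$.*

(e) *On $\operatorname{int}(K)$, the function $-\log\det x$ has gradient $-x^{-1}$ and Hessian $P_{x^{-1}}$.*

(f) *If $\mathfrak J$ is simple, so is each nonzero subalgebra $\mathfrak J(d,1)$. For orthogonal primitive idempotents $c,c'$ of a simple algebra, the space $\mathfrak J(c,\frac12)\cap\mathfrak J(c',\frac12)$ is nonzero, and its elements satisfy $s^2=\frac12\|s\|^2(c+c')$.*

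*Proof.* These facts are standard; see [6], and [12] for (b). □

An element $s$ as in (f) with $\|s\|^2=2$ will be called a *link* of $c$ and $c'$. Since $(c-c')\circ s=0$, each

$$(2)\qquad c(\theta):=\tfrac12\big(c+c'+\cos\theta\,(c-c')+\sin\theta\,s\big)$$

is a primitive idempotent. The idempotents $c(\theta)$ and $c(\theta+\pi)$ are orthogonal and sum to $c+c'$.

**Lemma 2.1.** *Let $x=\sum x_i$ with all $x_i\in K$. Then $\operatorname{rk}x\le\sum\operatorname{rk}x_i$. If $x>0$ and $\sum\operatorname{rk}x_i=r$, then the elements $P_{x^{-1/2}}x_i$ are orthogonal idempotents with sum $e$.*

*Proof.* After applying a suitable $P_w$ with $w>0$ (namely $w=x^{-1/2}$ if $x>0$), we may assume that $x$ is an idempotent. Then $0\le x_i\le e$, so

$$\operatorname{rk}x=\sum\operatorname{tr}x_i\le\sum\operatorname{rk}x_i.$$

Equality forces each $x_i$ to be an idempotent. If also $x=e$, then $\sum_{j\ne i}\langle x_i,x_j\rangle=\langle x_i,e-x_i\rangle=0$, which gives orthogonality. □

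Part (a) of the next lemma is the Jordan form of the familiar fact that a matrix is unitarily similar to one with constant diagonal; see, e.g., [7].

**Lemma 2.2.** *Let $\mathfrak J$ be simple and $v\in\mathfrak J$.*

(a) *Each idempotent $d$ of rank $m\ge1$ is a sum of orthogonal primitive idempotents $c_1,\dots,c_m$ with $\langle c_k,v\rangle=\langle d,v\rangle/m$ for all $k$.*

(b) *Let $d_+,d_-$ be nonzero idempotents with sum $e$. Suppose that, for all primitive idempotents $c^\pm\le d_\pm$, the element $v$ is orthogonal to $c^++c^-$ and to every link of $c^+$ and $c^-$. Then $v$ is a multiple of $d_+-d_-$.*

*Proof.* (a) Start with any decomposition of $d$. If the numbers $\langle c_k,v\rangle$ are not all equal, pick an idempotent $c$ with value above the mean and an idempotent $c'$ with value below it. Some $c(\theta)$ in (2) attains the mean. Replacing $c,c'$ by $c(\theta),c(\theta+\pi)$ increases the number of idempotents attaining the mean, so the process terminates.

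(b) There is a number $\lambda$ with $\langle c^\pm,v\rangle=\pm\lambda$ for all primitive $c^\pm\le d_\pm$. Hence $v-\lambda(d_+-d_-)$ is orthogonal to all these idempotents and to all their links. Together these elements span $\mathfrak J$. □

## 3. INTERVAL NONSINGULARITY

Each of the following conditions characterizes the **P**-matrices $M\in\mathbb R^{n\times n}$ (see [4, 5] and [2, Section 3]):

(1) $\mathrm{VI}_B(M,q)$ is uniquely solvable for every box $B$ and every $q$.

(2) No $u\ne0$ satisfies $u_i(Mu)_i\le0$ for all $i$.

(3) The matrices $M+D$, with $D$ nonnegative and diagonal, have uniformly bounded inverses.

In [2, 3] the last condition is extended as follows. A transformation $f:\mathfrak J\to\mathfrak J$ is **uniformly nonsingular** if, for some $\alpha>0$,

$$(3)\qquad \|f(x)-f(y)+D(x-y)\|\ge\alpha\|x-y\|\quad\forall x,y\in\mathfrak J$$

whenever $D$ acts by nonnegative scalars on the Peirce spaces of some Jordan frame. We use a different family of operators.

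**Definition 3.1.** Let $\mathcal D_2:=\{P_{w_1}+P_{w_2}:w_1,w_2>0\}$. A transformation $f:\mathfrak J\to\mathfrak J$ is **interval nonsingular** with modulus $\alpha>0$ if (3) holds for all $D\in\mathcal D_2$.

The two notions agree on $\mathbb R^n$. To extend the sign condition for **P**-matrices, we need a substitute for the relation "$u_iv_i>0$ for all $i$".

**Definition 3.2.** Let $\mathfrak J$ be simple.

- An element is *balanced* if it has as many positive eigenvalues as negative ones.
- A *splitting* of an invertible element $u$ is a decomposition $u=z+h$ with $z\in K\cup(-K)$, $h$ balanced, and $\operatorname{rk}z+\operatorname{rk}h=r$.
- An element $v$ *conforms to* $u$ if $u$ is invertible and has a splitting such that $\langle y,v\rangle>0$ for every nonzero $y$ that equals $h$ or lies in the order interval with end points $0$ and $z$.

In a general algebra, $v$ conforms to $u$ if $v_\nu$ conforms to $u_\nu$ for every $\nu$.

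*Remark* 3.1. Let $g=P_w$ with $w>0$. By Proposition 2.1, the *scaling*

$$(u,v,D)\mapsto(g^{-1}u,\;gv,\;gDg)$$

preserves $\langle u,v\rangle$, the equation $v=Du$, the set $\mathcal D_2$ and conformity. So does the sign change $(u,v)\mapsto(-u,-v)$.

The next lemma connects $\mathcal D_2$ with order intervals. It uses the symmetric scaling familiar from the work of Nesterov and Todd [15].

**Lemma 3.1.** *Let $u\in\mathfrak J$ and $D=P_{w_1}+P_{w_2}\in\mathcal D_2$. For $i=1,2$, there are $u_i^\pm,v_i^\pm\in K$ with*

$$u=u_i^+-u_i^-,\qquad P_{w_i}u=v_i^+-v_i^-,\qquad \langle u_i^+,v_i^-\rangle=\langle u_i^-,v_i^+\rangle=0,$$

*and with the following properties.*

(a) *The interval $B=[-u_1^-,u_2^+]$ contains $0$ and $u$, and $Du=\eta-\zeta$ for some $\eta\in N_B(u)$ and $\zeta\in N_B(0)$.*

(b) *Suppose that $u$ is invertible, with $p$ positive and $m$ negative eigenvalues. Then $u_i^+,v_i^+$ have rank $p$, and $u_i^-,v_i^-$ have rank $m$. Moreover $u_i^++u_i^->0$ and $v_i^++v_i^->0$, and $u_i^+$ generates the face $\{y\in K:\langle y,v_i^-\rangle=0\}$.*

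*Proof.* With $g_i=P_{w_i^{1/2}}$, put $u_i^\pm=g_i^{-1}(g_iu)_\pm$ and $v_i^\pm=g_i(g_iu)_\pm$. The displayed relations and (b) follow from the spectral decomposition of $g_iu$ and Proposition 2.1.

For (a), it is clear that $0,u\in B$. Put $\eta=v_2^+-v_1^-$ and $\zeta=v_2^--v_1^+$. For $x\in B$ we have $-u_1^+\le x-u\le u_2^-$, so

$$\langle\eta,x-u\rangle\le\langle v_2^+,u_2^-\rangle+\langle v_1^-,u_1^+\rangle=0,\qquad
\langle\zeta,x\rangle\le\langle v_2^-,u_2^+\rangle+\langle v_1^+,u_1^-\rangle=0.\qquad\square$$

The following construction is the source of the rigidity. Two quadratic representations that degenerate in opposite directions absorb almost all Peirce components of a given element.

**Lemma 3.2.** *Let $\mathfrak J$ be simple. Let $d_0,c_1^\pm,\dots,c_m^\pm$ be orthogonal idempotents with sum $e$, the $c_k^\pm$ being primitive. Put*

$$e_k=c_k^++c_k^-,\qquad h_k=c_k^+-c_k^-,\qquad u=d_0+\textstyle\sum_k h_k.$$

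*For $v\in\mathfrak J$, write*

$$(4)\qquad P_{d_0}v=v_0,\qquad P_{e_k}v=\gamma_ke_k+\rho_kh_k+\beta_ks_k,$$

*where $\beta_k\ge0$ and $s_k$ is a link of $c_k^+$ and $c_k^-$. Suppose that all $\rho_k$, and all eigenvalues of $v_0$ in $\mathfrak J(d_0,1)$, are at least $\delta>0$. For $\tau>0$ define*

$$w(\tau)=v_0^{1/2}+\sum_{k=1}^m\rho_k^{1/2}\Big(\tau^k\,\frac{e_k+s_k}2+\tau^{-k}\,\frac{e_k-s_k}2\Big),\qquad
D_\tau(v)=\tfrac12\big(P_{w(\tau)}+P_{w(1/\tau)}\big).$$

*Then $D_\tau(v)\in\mathcal D_2$, and*

$$\|D_\tau(v)^{-1}v-u\|\le\frac{2\|v\|}{\delta\tau}\qquad(\tau\ge1).$$

*Proof.* Since $w(\tau)>0$ and $\frac12P_w=P_{w/\sqrt2}$, we have $D_\tau(v)\in\mathcal D_2$.

Form a Jordan frame from a spectral frame of $v_0$ in $\mathfrak J(d_0,1)$ and the idempotents $(e_k\pm s_k)/2$. In this frame the eigenvalues of $w(\tau)$ are $\omega_i\tau^{n_i}$, where $\omega_i\ge\sqrt\delta$. Here $n_i=0$ for the idempotents below $d_0$, and $n_i=\pm k$ for $(e_k\pm s_k)/2$. Thus $D_\tau(v)$ acts on $\mathfrak J_{ij}$ as multiplication by

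$$\tfrac12\,\omega_i\omega_j\big(\tau^{n_i+n_j}+\tau^{-n_i-n_j}\big).$$

This number is at least $\delta\tau/2$ unless $n_i+n_j=0$.

The Peirce spaces with $n_i+n_j=0$ make up $\mathfrak J(d_0,1)$ and, for each $k$, the orthogonal complement of $\{e_k,s_k\}$ in $\mathfrak J(e_k,1)$. By (4), the components of $v$ in these spaces are $v_0$ and $\rho_kh_k$. The operator $D_\tau(v)^{-1}$ sends them to $d_0$ and $h_k$, whose sum is $u$. The remaining components give the stated error. □

We can now describe the action of $\mathcal D_2$, up to closure.

**Theorem 3.1.** *Let $u\in\mathfrak J$ be invertible.*

(a) *For every $D\in\mathcal D_2$, the element $Du$ conforms to $u$.*

(b) *If $v$ conforms to $u$, then $D_j^{-1}v\to u$ for some sequence $D_j\in\mathcal D_2$.*

*Proof.* The set $\mathcal D_2$ is the product of the corresponding sets of the simple ideals, so we may assume that $\mathfrak J$ is simple.

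(a) Use the notation of Lemma 3.1. After a sign change, $p\ge m$. By Lemma 2.1, $v_1^-+v_2^-$ has rank at most $2m$. Hence it is orthogonal to an idempotent $d$ of rank $r-2m=p-m$. This $d$ lies in the faces generated by $u_1^+$ and by $u_2^+$.

Fix $i$, and let $g$ be the quadratic representation of $(u_i^++u_i^-)^{1/2}$. By Lemma 2.1, $d':=g^{-1}u_i^+$ is an idempotent and $g^{-1}u=2d'-e$. The support $d_0$ of $g^{-1}d$ satisfies $d_0\le d'$. Put $z_i=gd_0$. Then $0\le z_i\le u_i^+$, the support of $z_i$ is $d$, and

$$u-z_i=g\big((d'-d_0)-(e-d')\big)$$

has $m$ positive and $m$ negative eigenvalues. Furthermore,

$$P_{z_i}u^{-1}=gP_{d_0}\,g\,u^{-1}=gP_{d_0}(g^{-1}u)^{-1}=gP_{d_0}(2d'-e)=z_i.$$

Since $P_{z_i}=P_{z_i}P_d$ and $P_{z_i}$ is injective on $\mathfrak J(d,1)$, the inverse of $z_i$ in $\mathfrak J(d,1)$ is $P_du^{-1}$. This element does not depend on $i$. Therefore $z_1=z_2=:z$, and $u=z+h$ with $h=u-z$ is a splitting.

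If $0\ne y\in[0,z]$, then $\langle y,v_i^-\rangle=0$, so $\langle y,P_{w_i}u\rangle=\langle y,v_i^++v_i^-\rangle>0$. If $h\neq0$, then $u_i^-\ne0$ and

$$\langle h,P_{w_i}u\rangle=\langle u_i^+-z,v_i^+\rangle+\langle u_i^-,v_i^++v_i^-\rangle>0.$$

Summing over $i$ proves (a).

(b) Let $u=z+h$ be a splitting as in Definition 3.2. After a sign change, $z\in K$. Since $u$ is invertible, $z+h_++h_-$ cannot lie in a proper face of $K$. By Lemma 2.1, after a scaling we may assume that $z$, $h_+$ and $h_-$ are orthogonal idempotents with sum $e$.

Put $d_0=z$ and $m=\operatorname{rk}h_+=\operatorname{rk}h_-$. Conformity says that $P_{d_0}v$ has positive eigenvalues in $\mathfrak J(d_0,1)$. If $m\ge1$, decompose $h_\pm=\sum_kc_k^\pm$ by Lemma 2.2(a). Then $\rho_k=\langle h,v\rangle/(2m)>0$ in (4). Now apply Lemma 3.2 and let $\tau\to\infty$. □

## 4. APPLICATIONS TO NONLINEAR PROBLEMS

**4.1. A Gale–Nikaido theorem.** We pass from Jacobians to global uniqueness by a topological argument on a compact convex set, in the spirit of Mas-Colell [14]. A logarithmic barrier takes care of the boundary.

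**Theorem 4.1.** *Let $a<b$, and let $f$ be continuously differentiable on a neighborhood of $B=[a,b]$. Suppose that $\alpha>0$ and*

$$\big\|\big(Jf(x)+\mu P_{(x-a)^{-1}}+\mu P_{(b-x)^{-1}}\big)u\big\|\ge\alpha\|u\|$$

*for all $x\in\operatorname{int}(B)$, $\mu>0$ and $u\in\mathfrak J$. Then*

$$(5)\qquad\|f(x)+\eta-f(y)-\zeta\|\ge\alpha\|x-y\|\qquad\forall x,y\in B,\ \eta\in N_B(x),\ \zeta\in N_B(y).$$

*In particular, $f$ is injective on $B$, and $\mathrm{VI}_B(f,q)$ has a unique solution, which is a $(1/\alpha)$-Lipschitz function of $q$.*

*Proof.* Let $\varphi(x)=-\log\det(x-a)-\log\det(b-x)$. This convex function tends to $+\infty$ at the boundary of the bounded set $B$, and hence so does $\|\nabla\varphi\|$. Therefore

$$F_\mu:=f+\mu\nabla\varphi:\operatorname{int}(B)\to\mathfrak J$$

is proper. By hypothesis it is a local diffeomorphism. It is thus a covering map of the simply connected space $\mathfrak J$, and so a diffeomorphism. The Jacobian of its inverse has norm at most $1/\alpha$, which gives

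$$\|F_\mu(x')-F_\mu(y')\|\ge\alpha\|x'-y'\|\qquad\forall x',y'\in\operatorname{int}(B).$$

Given $\eta\in N_B(x)$, let $x_\mu$ minimize $\frac12\|\cdot-x-\eta\|^2+\mu\varphi$. Since $\varphi$ is bounded below and is finite on the dense subset $\operatorname{int}(B)$, we have $x_\mu\to\mathrm{Proj}_B(x+\eta)=x$ as $\mu\downarrow0$. Hence $\mu\nabla\varphi(x_\mu)=x+\eta-x_\mu\to\eta$, and $F_\mu(x_\mu)\to f(x)+\eta$. Doing the same for $(y,\zeta)$ yields (5).

Solutions of $\mathrm{VI}_B(f,q)$ exist by Brouwer's theorem, and the other assertions follow from (5). □

For a linear transformation $l$, let $\alpha_0(l)$ be the infimum of $\|(l+P_{w_1}+P_{w_2})u\|$ over unit vectors $u$ and over $w_1,w_2>0$ that share a Jordan frame. By Proposition 2.1(c), $\alpha_0(l)>0$ if $l$ is **uniformly nonsingular**. The same is true by definition if $l$ is **interval nonsingular**.

**Corollary 4.1.** *Let $f$ be continuously differentiable on a neighborhood of $K$. If $\alpha_0(Jf(x))>0$ for every $x\in K$, then $\mathrm{NCP}_K(f,q)$ has at most one solution for each $q$. If $\alpha_0(Jf(x))\ge\alpha>0$ on $K$, then it has exactly one, and the solution is $(1/\alpha)$-Lipschitz in $q$.*

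*Proof.* The function $\alpha_0$ is $1$-Lipschitz in the operator norm, so $\alpha_0(Jf(\cdot))$ has a positive minimum on $B=[0,\tau e]$. As $x$ and $\tau e-x$ share a Jordan frame, Theorem 4.1 applies to $B$. Any two solutions of complementarity problems lie in $B$ for large $\tau$, and they solve the corresponding problems on $B$. This gives uniqueness and the Lipschitz bound.

For existence under the uniform hypothesis, note that $0$ solves $\mathrm{VI}_B(f,-f(0))$. Hence the solution $x$ of $\mathrm{VI}_B(f,q)$ satisfies $\|x\|\le\|f(0)+q\|/\alpha$. When $\tau$ exceeds this bound, we have $x<\tau e$, so $x$ solves $\mathrm{NCP}_K(f,q)$. □

The Jacobians of a **uniformly nonsingular** transformation satisfy (3) with the same $\alpha$. Thus Corollary 4.1 contains Theorem 5.1 of [2].

**4.2. Characterization of stable unique solvability.**

**Theorem 4.2.** *For a continuously differentiable $f:\mathfrak J\to\mathfrak J$ and $\alpha>0$, the following are equivalent.*

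(i) *For every order interval $B$ and every $q$, the problem $\mathrm{VI}_B(f,q)$ has a unique solution, and this solution is $(1/\alpha)$-Lipschitz in $q$.*

(ii) *$f$ is **interval nonsingular** with modulus $\alpha$.*

(iii) *Every Jacobian $Jf(x)$ is **interval nonsingular** with modulus $\alpha$.*

(iv) *$\|f(x)-f(y)+v\|\ge\alpha\|x-y\|$ whenever $v$ conforms to $x-y$.*

*Proof.* Condition (i) says exactly that (5) holds for every order interval.

(i) ⟹ (ii): Apply Lemma 3.1(a) to $u=x-y$, translate the interval by $y$, and use (5).

(ii) ⟹ (iii): Apply (3) to $x+tu$ and $x$, divide by $t$, and let $t\downarrow0$.

(iii) ⟹ (i): Theorem 4.1 gives (5) when $a<b$. For a general $B=[a,b]$, the projectors onto $B_\varepsilon=[a,b+\varepsilon e]$ converge pointwise to $\mathrm{Proj}_B$ as $\varepsilon\downarrow0$. Projecting $x+\eta$ onto $B_\varepsilon$ shows that each pair $(x,\eta)$ with $\eta\in N_B(x)$ is a limit of such pairs for $B_\varepsilon$. Hence (5) passes to the limit.

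(ii) ⟹ (iv): Take $D_j$ from Theorem 3.1(b), and put $x_j=y+D_j^{-1}v$, so that $x_j\to x$. Then (3) gives $\|f(x_j)-f(y)+v\|\ge\alpha\|x_j-y\|$. Let $j\to\infty$.

(iv) ⟹ (ii): Theorem 3.1(a) gives (3) when $x-y$ is invertible. The general case follows by continuity. □

## 5. RIGIDITY

**5.1. At most one nonmonotone direction.** Consider the $n\times n$ upper triangular matrix with diagonal entries $1$ and all entries above the diagonal equal to $4$. It is a **P**-matrix, and its symmetric part has $n-1$ negative eigenvalues. On an irreducible cone, nothing of this kind is possible.

**Theorem 5.1.** *Let $\mathfrak J$ be simple and let $f:\mathfrak J\to\mathfrak J$ be continuous. Suppose that $\mathrm{VI}_B(f,q)$ has at most one solution for every order interval $B$ and every $q$. Then*

$$(6)\qquad\langle x-y,f(x)-f(y)\rangle\ge0\quad\text{whenever $x-y$ is balanced.}$$

*At each point $x$ where $f$ is differentiable, the symmetric part of $Jf(x)$ has at most one negative eigenvalue, counted with multiplicity.*

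*If $f$ is continuously differentiable and **interval nonsingular** with modulus $\alpha$, then at most one eigenvalue of that symmetric part is less than $\alpha$.*

*Proof.* Suppose that (6) fails for $u=x-y$. Let $d$ be the support of $u$, and define

$$\psi:\mathfrak J(d,1)\to\mathfrak J(d,1),\qquad\psi(u')=P_d\big(f(y)-f(y+u')\big).$$

Then $\langle u,\psi(u)\rangle>0$. We shall find, in the algebra $\mathfrak J(d,1)$, a solution of

$$(7)\qquad\psi(u')=Du',\qquad u'\ne0,\quad D\in\mathcal D_2.$$

This will be a contradiction. Indeed, Lemma 3.1(a) then gives an interval $B$ of $\mathfrak J(d,1)$ and normal vectors $\eta$ at $u'$ and $\zeta$ at $0$ such that

$$f(y+u')+\eta-f(y)-\zeta\ \perp\ \mathfrak J(d,1).$$

By Proposition 2.1(d), $B$ is also an order interval of $\mathfrak J$, and its normal cones in $\mathfrak J$ contain $\mathfrak J(d,1)^\perp$. Hence $y$ and $y+u'$ solve $\mathrm{VI}_{y+B}(f,q)$ for the same $q$.

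From now on we work in $\mathfrak J(d,1)$ and write $e$ for its unit. The solvability of (7) is unaffected when $u$ and $\psi$ are replaced by $g^{-1}u$ and $g\circ\psi\circ g$, where $g=P_w$ and $w>0$. This replaces $v:=\psi(u)$ by $gv$. We may thus assume that $u=d_+-d_-$, where $d_\pm$ are idempotents of the same rank $m$ with sum $e$.

If $v=\lambda u$, then $\lambda>0$, and (7) holds with $u'=u$ and $D=\lambda I$. Assume therefore that $v$ is not a multiple of $u$.

We first arrange that the construction of Lemma 3.2 is continuous near $v$. For primitive idempotents $c^\pm\le d_\pm$ with link $s$, and $\theta\in\mathbb R$, let

$$(8)\qquad w=e+(\cosh\theta-1)(c^++c^-)+\sinh\theta\;s.$$

This element has eigenvalues $\exp(\pm\theta)$ on the idempotents $(c^++c^-\pm s)/2$, and its other eigenvalues equal $1$. The element $c^+-c^-$ lies in the off-diagonal Peirce space of those two idempotents. Hence $P_wu=u$. On the other hand,

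$$\operatorname{tr}(P_wv)=\langle w^2,v\rangle=\operatorname{tr}v+(\cosh2\theta-1)\langle c^++c^-,v\rangle+\sinh2\theta\,\langle s,v\rangle.$$

By Lemma 2.2(b), this is a nonconstant function of $\theta$ for some choice of $c^\pm$ and $s$. After a scaling that fixes $u$, we may therefore assume that $\operatorname{tr}v\ne0$.

Decompose $d_\pm=\sum_kc_k^\pm$ by Lemma 2.2(a). In (4), with $d_0=0$, we then have

$$\rho_k=\frac{\langle u,v\rangle}{2m}>0,\qquad\gamma_k=\frac{\operatorname{tr}v}{2m}\ne0.$$

If $\beta_k=0$ for some $k$, scale by (8) with $c^\pm=c_k^\pm$ and $\theta\ne0$. This changes $P_{e_k}v$ to

$$\gamma_k(\cosh2\theta\;e_k+\sinh2\theta\;s)+\rho_kh_k,$$

and leaves $P_{e_j}v$ unchanged for $j\ne k$. Thus we may assume that $\rho_k>0$ and $\beta_k>0$ for all $k$.

Keep the $c_k^\pm$ fixed. On a small compact neighborhood $V$ of $v$, the coefficients $\rho_k$ and $\beta_k$ stay bounded away from zero. The links $s_k$ are then uniquely determined and vary continuously. Hence $v'\mapsto D_\tau(v')$ is continuous on $V$. By Lemma 3.2, $D_\tau(v')^{-1}v'\to u$ uniformly on $V$ as $\tau\to\infty$.

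Choose a closed ball $U$ centered at $u$ with $0\notin U$ and $\psi(U)\subseteq V$. For large $\tau$, the continuous map

$$u'\mapsto D_\tau(\psi(u'))^{-1}\psi(u')$$

sends $U$ into itself. A fixed point, which exists by Brouwer's theorem, solves (7). This proves (6).

We return to the full algebra. By (6), the form $u\mapsto\langle u,Jf(x)u\rangle$ is nonnegative on balanced elements, and hence on their limits. Put $k=\lceil r/2\rceil$. The function

$$u\mapsto\lambda_k(u)+\lambda_{r+1-k}(u)$$

is continuous and odd. It therefore vanishes at a nonzero point $u=\sum\lambda_i(u)c_i$ of each two-dimensional subspace. For such a point, $u+\varepsilon\sum_{i\le r/2}(c_i-c_{r+1-i})$ is balanced for every $\varepsilon>0$. Thus the form is not negative definite on any two-dimensional subspace, which proves the second assertion.

Finally, if $f$ is **interval nonsingular** with modulus $\alpha$ and $0<\alpha'<\alpha$, then $f-\alpha'I$ is **interval nonsingular** with modulus $\alpha-\alpha'$. By Theorem 4.2, the part already proved applies to $f-\alpha'I$. Let $\alpha'\uparrow\alpha$. □

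Example 5.1 below shows that one negative eigenvalue can occur whenever $r\ge2$. A single nonmonotone direction can be handled by a one-dimensional search.

**Corollary 5.1.** *Let $\mathfrak J$ be simple, and let $l$ be linear and **interval nonsingular** with modulus $\alpha$. Let $B$ be an order interval of diameter $R$, and let $0<\varepsilon<R$. The solution of $\mathrm{VI}_B(l,q)$ can be found to within distance $\varepsilon$ from the exact solutions of at most*

$$\Big\lceil\log_2\frac{4\|l\|R}{\alpha\varepsilon}\Big\rceil$$

*strongly monotone linear variational inequalities on $B$.*

*Proof.* Let $\xi$ be a unit eigenvector for the least eigenvalue of the symmetric part of $l$. Letting $D\to0$ in (3) gives $\alpha\le\|l\|$. By Theorem 5.1, $l':=l+2\|l\|\langle\xi,\cdot\rangle\xi$ is therefore strongly monotone with modulus $\alpha$.

The solution $x(t)$ of $\mathrm{VI}_B(l',q-2\|l\|t\xi)$ is $(2\|l\|/\alpha)$-Lipschitz in $t$. It solves $\mathrm{VI}_B(l,q)$ when $t-\langle\xi,x(t)\rangle=0$. For any $a\in B$, this continuous function of $t$ is nonpositive at $\langle\xi,a\rangle-R$ and nonnegative at $\langle\xi,a\rangle+R$. The $j$-th midpoint of a bisection lies within $2^{1-j}R$ of a zero, and the bound follows. □

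**5.2. Closure properties.** The **P**-matrices form an open set of nonsingular matrices that is closed under the following operations:

- *scaling*: $l\mapsto P_w\,l\,P_w$, where $w>0$;
- *regularization*: $l\mapsto l+I$;
- *inversion*: $l\mapsto l^{-1}$.

We now find the largest such classes on an arbitrary symmetric cone. Recall that a linear $l$ has the **Cartesian P**-property if each $u\ne0$ satisfies $\langle u_\nu,(lu)_\nu\rangle>0$ for some $\nu$.

**Definition 5.1.** A linear transformation $l$ has the **extended Cartesian P**-property if for each $u\ne0$ there is an index $\nu$ such that

- $\langle u_\nu,(lu)_\nu\rangle>0$, or
- for some sign $\sigma$, we have $\sigma u_\nu\in\operatorname{int}(K_\nu)$ and $\sigma(lu)_\nu$ has a positive eigenvalue.

Let $\mathcal D$ be the set of nonempty finite sums of operators $P_w$ with $w>0$. Let $\mathcal R$ be the set of pairs $(u,v)$ such that, for all $\nu$ and both signs $\sigma$,

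$$\langle u_\nu,v_\nu\rangle\ge0,\qquad\text{and}\qquad\sigma u_\nu\in\operatorname{int}(K_\nu)\implies\sigma v_\nu\in K_\nu.$$

The set $\mathcal R$ is closed. Definition 5.1 says that $(u,-lu)\notin\mathcal R$ for all $u\ne0$.

**Lemma 5.1.** *The set $\mathcal R$ is the closure of $\{(u,Du):u\in\mathfrak J,\ D\in\mathcal D\}$. If all simple ideals have rank at most two, then $\mathcal D$ may be replaced by $\mathcal D_2$.*

*Proof.* The identity $P_w=2P_{w/\sqrt2}$ lets us equalize the numbers of summands in different ideals, so we may assume that $\mathfrak J$ is simple. Every $D\in\mathcal D$ is positive definite and maps $K$ into $K$. Hence $(u,Du)\in\mathcal R$.

Conversely, each pair $(0,v)$ is the limit of the pairs $(v/\tau,v)$, which correspond to $D=\tau I$. Let $(u,v)\in\mathcal R$ with $u\ne0$. Replacing $v$ by $v+\varepsilon u$ and then perturbing $u$, we are reduced to two cases:

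(I) $\sigma u>0$ and $\sigma v>0$ for some sign $\sigma$;

(II) $u$ is invertible, has eigenvalues of both signs, and $\langle u,v\rangle>0$.

In case (I), scale so that $u=\sigma e$. Then $v=P_{(\sigma v)^{1/2}}u$.

In case (II), scale so that $u=d_+-d_-$ with nonzero idempotents $d_\pm$. The set $\mathcal Du$ is a convex cone. Its closure contains $P_cu=\langle c,u\rangle c$ for every primitive idempotent $c$. Hence each $z$ in its dual cone satisfies $\langle c,u\rangle\langle c,z\rangle\ge0$ for all such $c$.

Apply this along the curve (2) for primitive idempotents $c^\pm\le d_\pm$ with link $s$. Since $\langle c(\theta),u\rangle=\cos\theta$ changes sign at $\theta=\pm\pi/2$, we get $\langle c^++c^-\pm s,z\rangle=0$. By Lemma 2.2(b), $z$ is a multiple of $u$, and the multiple is nonnegative. Thus the closure of $\mathcal Du$ contains the half-space $\langle u,\cdot\rangle\ge0$. By convexity, $\mathcal Du$ contains $v$.

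If $r\le2$, then $v$ conforms to $u$ in both cases, and Theorem 3.1(b) gives the last assertion. □

**Proposition 5.1.** *A linear transformation with the **extended Cartesian P**-property is **interval nonsingular**, and hence has the **GUS**-property. If $K$ is a product of second-order cones and half-lines, then every **interval nonsingular** linear transformation has the **extended Cartesian P**-property.*

*Proof.* Suppose that $(l+D_j)u_j\to0$ with $\|u_j\|=1$ and $D_j\in\mathcal D_2$. Then any limit point $u$ of the sequence $u_j$ satisfies $(u,-lu)\in\mathcal R$. Together with Corollary 4.1, this proves the first statement.

If all simple ideals have rank at most two, then (3) and Lemma 5.1 give $\|lu+v\|\ge\alpha\|u\|$ for all $(u,v)\in\mathcal R$. This proves the second. □

**Theorem 5.2.** *Among the open sets of nonsingular linear transformations on $\mathfrak J$:*

(a) *the **extended Cartesian P** class is the largest one closed under scaling and regularization;*

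(b) *the **Cartesian P** class is the largest one closed under scaling, regularization and inversion.*

*Proof.* Let $\mathcal M$ be the closed set of pairs $(u,v)$ with $\langle u_\nu,v_\nu\rangle\ge0$ for all $\nu$. The two classes consist of those $l$ for which $(u,-lu)$ avoids $\mathcal R$, respectively $\mathcal M$, for every unit vector $u$. They are therefore open. Both $\mathcal R$ and $\mathcal M$ contain all pairs $(u,0)$, are invariant under scaling, and are mapped into themselves by $(u,v)\mapsto(u,v+u)$. The set $\mathcal M$ is also invariant under $(u,v)\mapsto(v,u)$. Hence the two classes consist of nonsingular transformations and have the stated closure properties.

Now let $\mathbf C$ be an open set of nonsingular transformations closed under scaling and regularization. For $l\in\mathbf C$ and $g=P_{w^{1/2}}$,

$$l+P_w=g\,(g^{-1}lg^{-1}+I)\,g\in\mathbf C.$$

Thus $l+D\in\mathbf C$ for all $D\in\mathcal D$.

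(a) Suppose that $l\in\mathbf C$ and $(u,-lu)\in\mathcal R$ with $u\ne0$. By Lemma 5.1, $(u_j,D_ju_j)\to(u,-lu)$ for some $u_j$ and $D_j\in\mathcal D$. The transformations

$$l_j=l-\frac{\langle u_j,\cdot\rangle}{\|u_j\|^2}\,(l+D_j)u_j$$

converge to $l$, so they eventually belong to $\mathbf C$. But $(l_j+D_j)u_j=0$, a contradiction.

(b) Suppose that $\mathbf C$ is also closed under inversion. For $l\in\mathbf C$ and $D,E\in\mathcal D$, the transformation

$$l+D+E^{-1}=E^{-1}\big(E+(l+D)^{-1}\big)(l+D)$$

is then nonsingular. By the argument for (a), it suffices to show that the closure of the set of pairs $(u,(D+E^{-1})u)$ contains $\mathcal M$. We may check this in a simple algebra.

Taking $E=\tau I$ with $\tau\to\infty$ shows that the closure contains $\mathcal R$. Taking $D=\varepsilon I$ with $\varepsilon\downarrow0$ shows that it contains every $(u,v)$ with $(v,u)\in\mathcal R$. If $(u,v)\in\mathcal M$ were of neither type, then both $u$ and $v$ would lie in $\pm\operatorname{int}(K)$. Since $\langle u,v\rangle\ge0$, their signs would agree, giving $(u,v)\in\mathcal R$ after all. □

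The next example shows that Theorem 5.1 is sharp and that the two classes in Theorem 5.2 differ. It also settles the question left open in [2].

**Example 5.1.** Let $\mathfrak J$ be simple with $r\ge2$. Put $\hat e=e/\sqrt r$, and fix a unit vector $\xi$ of trace zero. Writing $x=t\hat e+\bar x$ with $\operatorname{tr}\bar x=0$, define

$$lx=\bar x+\frac t{\sqrt r}\,\xi+\frac t{8r}\,\hat e.$$

If $x\ne0$ lies outside $\pm\operatorname{int}(K)$, then $\|\bar x\|\ge|t|/\sqrt r$, and so

$$\langle x,lx\rangle\ge\|\bar x\|\Big(\|\bar x\|-\frac{|t|}{\sqrt r}\Big)+\frac{t^2}{8r}>0.$$

If $\sigma x>0$, then $\sigma lx$ has positive trace. Thus $l$ has the **extended Cartesian P**-property. However, the point $x_0=\hat e-\xi/(2\sqrt r)$ lies in $\operatorname{int}(K)$ and satisfies $\langle x_0,lx_0\rangle=-1/(8r)$.

Now let $g=P_{x_0^{1/2}}$ and $l'=glg$. By Theorem 5.2 and Proposition 5.1, $l'$ has the **GUS**-property. Since $\operatorname{tr}(l'e)=\langle x_0,lx_0\rangle<0$, Lemma 2.2(a) gives a Jordan frame in which $l'e=-\delta e+y$, where $\delta>0$ and $y$ has only off-diagonal Peirce components. Let $D$ act by $\delta$ on the diagonal Peirce spaces and by $\tau$ on the others. Then

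$$(l'+D)(e-y/\tau)=-l'y/\tau\to0\qquad(\tau\to\infty).$$

So $l'$ is not **uniformly nonsingular**. Taking the direct sum with the identity on the other ideals gives such an example on every nonpolyhedral symmetric cone.

**Example 5.2.** In rank three or more, Theorem 5.1 covers transformations outside the class in Theorem 5.2(a). Let $\mathfrak J$ be simple with $r\ge3$, and let $c$ be a primitive idempotent. Put $u=e-2c$ and $v=e+(r-2)c$, so that $\langle u,v\rangle=0$ and $v>0$. Let $l$ be the orthogonal projector onto $u^\perp$ plus a skew-adjoint map that sends $u$ to $-v$. Then $(u,-lu)\in\mathcal R$, so $l$ lacks the **extended Cartesian P**-property.

Suppose that $l$ is not **interval nonsingular**. Then $(l+D_j)u_j\to0$ for some $D_j\in\mathcal D_2$ and invertible $u_j$ with $\|u_j\|=\|u\|$. The form $\langle x,lx\rangle$ is positive outside $\mathbb Ru$, so we may assume that $u_j\to u$ and $D_ju_j\to v$. For large $j$, the proof of Theorem 3.1(a) gives splittings $u_j=z_j+h_j$ with $z_j\in K$, $\operatorname{rk}h_j=2$ and

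$$0<\langle z_j,D_ju_j\rangle<\langle u_j,D_ju_j\rangle\to0.$$

Since $v>0$, it follows that $z_j\to0$. Then $u$ is a limit of elements of rank two, which is impossible. Hence $l$ is **interval nonsingular**.

*Remark* 5.1. Theorem 5.2 explains how **uniform nonsingularity** gets beyond the **Cartesian P**-property. The **uniformly nonsingular** linear transformations form an open set closed under regularization. They are closed under inversion, because

$$(l^{-1}+D)^{-1}=l-l(l+D^{-1})^{-1}l$$

for positive definite $D$ acting by scalars on the Peirce spaces of a frame.

On a simple algebra with $r\ge2$, they include $x\mapsto x-\theta\langle c,x\rangle e$, where $c$ is a primitive idempotent and $0<\theta<1$. This follows from the Sherman–Morrison formula, since $(I+D)^{-1}e\in[0,e]$. That transformation is nonmonotone when $\theta>2/(1+\sqrt r)$. By Theorem 5.2(b), any class with these features must give up invariance under scaling.

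## 6. CONCLUSION

We characterized Lipschitz stable unique solvability on all order intervals of a symmetric cone for continuously differentiable transformations. On an irreducible cone, uniqueness on all order intervals leaves room for only one nonmonotone direction. Among open classes of nonsingular linear transformations, the **Cartesian P** class is the largest that keeps the three basic closure properties of **P**-matrices. Giving up inversion leads exactly to the **extended Cartesian P** class.

Theorem 5.1 uses order intervals of every shape. It makes no claim about uniqueness on the cone alone or on one fixed interval. In particular, we do not know how many negative eigenvalues the symmetric part of a **uniformly nonsingular** linear transformation can have on a simple algebra of large rank.
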